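# Circular Fields in Planar Poisson Forests: Collision Avoidance and Asymptotically Straight Motion up to the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular field (CF) planners are designed for cluttered environments, but their collision avoidance guarantees treat one obstacle at a time. We analyze a planar point robot with constant speed and unlimited turning rate in an infinite Poisson forest, where arbitrarily many fields overlap. We consider the original CF force among point obstacles of any density. We also consider a barrier version among discs with a common magnetic field vector, at any density below the percolation threshold.

For every gain, we prove that a robot starting in the unbounded free component almost surely never collides and is never trapped. Its path has an asymptotic direction, given by a first integral plus a deterministic angle. The density range is optimal, since from the threshold onwards no unbounded free path exists. Among point obstacles, the robot also advances at a positive rate. Under a weak, slowly varying goal force (constant in the case of discs), the rescaled path converges to a path of the obstacle-free system. These results rest on a homogenization theorem for isotropic random direction fields that requires neither small fluctuations nor an a priori direction of motion.

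## I. Introduction

Reactive planners compute the steering command from the obstacles currently in sensor range. This makes them attractive in dense, unmapped clutter, and Poisson forests are a common test environment [1], [2]. An infinite forest contains every finite arrangement of obstacles up to small perturbations, including every robust trap. Moreover, a planner without traps may still be deflected so often that it moves like a random walker. The basic question is therefore whether many local avoidance maneuvers add up to directed motion.

*Related work:* CFs were introduced in [3] and developed further in, e.g., [4], [5]. Becker, Köhler, Haddadin and Müller [6] determine exactly which initial states collide with one point obstacle in the plane. They treat further, uniformly separated obstacles as disturbances and discuss point clouds qualitatively. Their goal convergence theorem assumes that the attractive force is eventually always active. Other sensor-based methods obtain convergence from convexity or prior knowledge of shapes [7], or from hybrid switching [8]. These results concern finitely many obstacles. For infinite forests, Karaman and Frazzoli [1] establish a phase transition for the existence of collision-free trajectories of a vehicle with limited maneuverability; see [9] for flocks. Our question concerns instead the trajectory produced by one fixed memoryless feedback.

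Mathematically, we are led to integral curves of a random planar vector field. If the field has nonnegative components and finite range of dependence, asymptotic directions follow from the law of large numbers. Bakhtin and Li [10], [11] show that mixing alone does not suffice. Blondel, Hilário and Teixeira [12] prove a law of large numbers for non-crossing walks in dynamic environments, and Allasia [13] treats planar walks that are assumed to be ballistic. In all these settings, a direction of progress is given in advance. CF trajectories have none: they backtrack and spiral through arbitrarily many turns.

*Contribution:* For the planar constant-speed model of Section II, and for every gain, we prove the following.

- Almost every initial state in the unbounded free component is collision-free, however many fields overlap (Section III).
- Without a goal force, all trajectories are straight on large scales, with exponential error bounds (Section IV). This holds for points at every density and for discs at every subcritical density. For points, the distance covered grows linearly in time.
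- Under a goal force of size $1/L$ varying on scale $L$ (constant for discs), the forest affects the limiting path only through one rotation of the initial heading. Consequently, a distant goal can be approached to within any prescribed fraction of its distance (Section V).

From [12] we take the idea of defining two extremal directions and letting pieces of one obstruct the other. We replace the missing direction of progress by Hopf's real-valued secant angle [14], and we show that extremal curves are automatically straight. Accounting for total turning is also the principle behind Pledge's maze algorithm [15] and the flow lines of $e^{ih}$ in [16].

*Notation:* We identify the plane with $\mathbb C$ and write $\langle u,v\rangle=\operatorname{Re}(u\bar v)$ and $\log^+=\max(\log,0)$. The closed disc with center $z$ and radius $\rho$ is $B(z,\rho)$. The *chord* of a curve is its end point minus its starting point. Constants $C$ may change from line to line. Probabilities refer to the completed measure, so events asserting the existence of a curve are measurable.

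## II. Circular Field Motion Planner

### A. Steering Force

We choose units in which the speed and the sensor range equal one. Each obstacle point $p\in\Pi$ has a sign $\sigma_p=\pm1$, representing the magnetic field vector $(0,0,\sigma_p)$. For a radius $0\le r<1$, the free space is
$$\Omega=\{x:|x-p|>r\text{ for all }p\in\Pi\}.$$
With a gain $k>0$, the CF force is
$$F_{\rm CF}=-ik\dot x\sum_{p:\,|x-p|\le1}\sigma_p\frac{\langle\dot x,x-p\rangle}{|x-p|\,(|x-p|-r)}.\tag{1}$$
For $r=0$, this is exactly the planar force of [6]. For $r>0$, the distance to the point is replaced in the weight by the distance to the disc.

Given a bounded Lipschitz goal force $g:\mathbb C\to\mathbb C$, we apply its component normal to the velocity:
$$\ddot x=F_{\rm CF}+\langle g(x),i\dot x\rangle\,i\dot x,\qquad|\dot x(0)|=1.\tag{2}$$
A *collision* occurs if $x$ reaches $\partial\Omega$ in finite time.

### B. Assumptions for the Analysis

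Let $\Pi$ be a Poisson process of intensity $\lambda>0$. We call the components of $\mathbb C\setminus\Omega$ *clusters*, and we write $\lambda_c(r)$ for the critical intensity for the existence of an unbounded cluster. Throughout, we assume one of the following.

- **(P)** Points: $r=0$, $\lambda$ is arbitrary, and the signs are i.i.d. and independent of $\Pi$.
- **(D)** Discs: $r>0$, $\lambda<\lambda_c(r)$, and all signs equal $+1$.

In both cases, $\Omega$ almost surely has a unique unbounded component $\Omega_\infty$. For $r>0$ and $\lambda\ge\lambda_c(r)$ it has none, so no planner can travel to infinity. The published percolation results that we use are stated as (R1)–(R4) in Appendix A.

### C. Auxiliary Dynamics

Define the *phase*
$$\alpha(x)=k\sum_{p\in\Pi}\sigma_p\log^+\frac{1-r}{|x-p|-r}.$$
It is real-valued and locally Lipschitz on $\Omega$, and it depends only on the obstacles in sensor range.

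**Lemma 1.** *Solutions of (2) have unit speed. With $\dot x=e^{i\theta}$ and the* course *$\beta=\theta-\alpha(x)$, system (2) is equivalent to*
$$\dot x=e^{i(\alpha(x)+\beta)},\qquad\dot\beta=\langle g(x),i\dot x\rangle.\tag{3}$$

*Proof.* Both forces are orthogonal to $\dot x$. Differentiating $\alpha$ gives $F_{\rm CF}=i\dot x\,\frac{d}{dt}\alpha(x(t))$ for almost every $t$. The cutoff causes no ambiguity, because $\langle\dot x,x-p\rangle=0$ at almost every time at which $|x-p|=1$. Comparing with $\ddot x=i\dot\theta\dot x$ yields (3). ∎

Hence solutions are unique, and the course is a first integral if $g=0$. To cover goal forces, we also allow small variations of the course. A *$(\beta_0,\kappa)$-curve* is a $C^1$ curve $\gamma$ in $\Omega$ satisfying
$$\dot\gamma=e^{i(\alpha(\gamma)+\beta(t))}$$
for a continuous function $\beta$ with $|\beta-\beta_0|\le\kappa$.

## III. Collision Avoidance

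The first lemma excludes loops and limits the time spent near any location.

**Lemma 2.**

*(a) No closed piecewise $C^1$ curve in $\Omega$ has a piecewise continuous course with $|\beta-\beta_0|\le1$.*

*(b) Suppose $|\alpha-\alpha(z)|\le1/10$ on $B(z,5\rho)\subset\Omega$. Then all visits of a $(\beta_0,1/10)$-curve to $B(z,\rho)$ lie in a time interval of length $8\rho$.*

*(c) In case (P), a $(\beta_0,1/10)$-curve spends total time at most $C_1(1+N_z)$ in $B(z,2)$. Here $N_z=\#(\Pi\cap B(z,5))$, and $C_1$ depends only on $k$.*

*Proof.* (a) Such a curve is locally injective and therefore contains a simple closed loop. At each corner of the loop, the exterior angle equals the jump of $\beta$, since that jump has modulus less than $\pi$. As $\alpha$ is single-valued, the total turning is zero. By Hopf's Umlaufsatz [14], it is $\pm2\pi$, a contradiction.

(b) Suppose there are visits at times $t_1$ and $t_2>t_1+8\rho$. Put $y_1=\gamma(t_1+4\rho)$, $y_2=\gamma(t_2-4\rho)$ and $u=e^{i(\alpha(z)+\beta_0)}$. Inside $B(z,5\rho)$ we have $|\dot\gamma-u|\le1/5$, so
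$$|y_1-y_2-8\rho u|\le2\rho+8\rho/5<4\rho.$$
The segment from $y_2$ to $y_1$ thus has course within $\pi/6+1/10<1$ of $\beta_0$. Together with the arc from $y_1$ to $y_2$, it contradicts (a).

Part (c) is proved in Appendix B. ∎

Note that (a) and (b) use only the continuity of $\alpha$.

**Proposition 1.** *The following holds almost surely.*

*(i) In case (P), the initial states of (2) that lead to a collision form a Lebesgue null set.*

*(ii) In case (D) with constant $g$, no solution starting in $\Omega_\infty$ collides. The initial states in $\Omega_\infty$ with bounded solutions form a Lebesgue null set.*

The proof is given in Appendix C.

## IV. Large-Scale Motion

### A. Preliminaries

Until Theorem 1, we fix $0<\kappa\le1/20$, and "curve" means $(0,\kappa)$-curve unless stated otherwise.

By Lemma 2(a), every $(\beta_0,\kappa)$-curve is injective. Hence $\gamma(t)-\gamma(s)$, $s<t$, has a unique continuous real argument $A(s,t)$ that extends to the diagonal by
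$$A(t,t)=\alpha(\gamma(t))+\beta(t).$$
It is essential that this *secant angle* is not reduced modulo $2\pi$. For $\phi\in\mathbb R$, we use the following terms.

- A curve on $[s,t]$ is a *$(\phi,w)$-advance* if $|A(s,u)-\phi|\le\pi/2$ for all $u\in[s,t]$ and $\langle\gamma(t)-\gamma(s),e^{i\phi}\rangle\ge w$.
- A curve on $[s,t]$ is an *$\ell$-arm* if it lies in $B(\gamma(t),\ell)$ and starts on the boundary of this disc.
- The end point of an $\ell$-arm is a *$(\phi,\varepsilon,\ell)$-tip* if $|A(u,t)-\phi|\le\pi/2+\varepsilon$ for all $u\in[s,t]$.

Every displacement produces an advance:

> **(A)** If $\langle\gamma(t)-\gamma(s),e^{i\phi}\rangle\ge w>0$, then a final piece of $\gamma$ is a $(\phi+2\pi m,w)$-advance for some $m\in\mathbb Z$.

Indeed, let $s'$ be the last time with $\langle\gamma(t)-\gamma(s'),e^{i\phi}\rangle=w$. All later points lie in an open half-plane whose boundary contains $\gamma(s')$, and $A(s',\cdot)$ is continuous.

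We call a set $\Phi\subset\phi_0+2\pi\mathbb Z$ *blocked* if there is a $C$ such that, for all $L\ge1$ and $w>0$,
$$\mathbb P\big(B(0,L)\text{ contains a }(\phi,w)\text{-advance with }\phi\in\Phi\big)\le CL^2e^{-w/C}.\tag{4}$$

### B. A Finite-Size Criterion

The next lemma shows that it suffices for tips to be rare at one scale.

**Lemma 3.** *There is an absolute constant $p_0>0$ with the following property. If, for some $0<\varepsilon\le1$ and $\ell\ge1$,*
$$\mathbb P\big(B(0,\varepsilon\ell)\text{ contains a }(\phi,\varepsilon,\ell)\text{-tip with }\phi\in\Phi\big)\le p_0\varepsilon^3,$$
*then $\Phi$ is blocked.*

*Proof.* We first construct tip-free graphs and then show that no advance can cross them.

**Part I.** Use orthonormal coordinates $(X,Y)$ with height $Y=\langle x,e^{i\phi_0}\rangle$. Tile the plane by closed cells of width $\ell/\varepsilon$ and height $\ell$. Call a cell *open* if it contains no tip of the stated kind.

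A cell is covered by at most $4\varepsilon^{-3}$ discs of radius $\varepsilon\ell$, so it is open with probability at least $1-4p_0$. Its state depends only on obstacles within distance $2\ell$. Thus sets of cells at index distance at least six are independent. For small $p_0$, (R2) allows us to apply (R3) above each row.

Joining the centers of the resulting open cells gives the graph of an $\varepsilon$-Lipschitz function of $X$. This graph lies in open cells and so contains no tip. Take a union bound over the $O(L^2)$ relevant pairs of rows and columns. Outside an event of probability $CL^2e^{-w/C}$, for every $Y_0\in[-L,L]$ there is a tip-free $\varepsilon$-Lipschitz graph over $[-L,L]$ inside the strip
$$Y_0+\ell<Y<Y_0+w.$$

**Part II.** Suppose these graphs exist and a $(\phi,w)$-advance in $B(0,L)$ starts at time $s$ at height $Y_0$. It meets the corresponding graph for the first time at some $z=\gamma(t)$.

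All earlier points lie below the graph. Hence the direction of $z-\gamma(u)$ is within $\pi/2+\varepsilon<\pi$ of $\phi$ modulo $2\pi$. Since $|A(s,t)-\phi|\le\pi/2$, continuity gives $|A(u,t)-\phi|\le\pi/2+\varepsilon$ for all $u\in[s,t]$. Moreover, $|z-\gamma(s)|>\ell$, so a final piece of $\gamma|_{[s,t]}$ is an $\ell$-arm. Thus $z$ is a tip, a contradiction. ∎

As a first application, large secant angles are blocked.

**Lemma 4.** *There is an $M$ such that $\{\phi\in\phi_0+2\pi\mathbb Z:|\phi|\ge M\}$ is blocked for every $\phi_0$.*

*Proof.* By (R1), we can choose $\ell\ge1$ such that, with probability at least $1-p_0/2$, every cluster meeting $B(0,\ell)$ has diameter less than $\ell/2$. In case (P), this is automatic. On this event, each point of $B(0,\ell)$ is interior to a simple polygon of diameter less than $\ell$ whose boundary lies in $\Omega$. By compactness, finitely many polygons suffice.

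Let $\gamma(t)$ be a $(\phi,1,\ell)$-tip in the interior $D$ of one of them, with $m$ sides. Its arm starts outside $\overline D$. Let $u$ be its last time on $\partial D$. A continuous branch of $\arg(\cdot-\gamma(u))$ on $D$ oscillates by at most $m\pi$, since it oscillates by at most $\pi$ on each triangle of a triangulation. Therefore $|A(u,t)-A(u,u)|\le m\pi$, and
$$|\phi|\le\max_{\partial D}|\alpha|+\kappa+m\pi+\pi/2+1.$$

On our event, the values $|\phi|$ of all such tips in $B(0,\ell)$ thus have a finite supremum. Choose $M$ such that this supremum is at least $M$ with probability at most $p_0/2$. Lemma 3 with $\varepsilon=1$ completes the proof. ∎

### C. Extremal Curves

Let $U_\kappa$ be the set of real $\phi$ for which $\{\phi\}$ is not blocked. It is bounded by Lemma 4. In this subsection, we suppose that it is nonempty and put
$$a=\inf U_\kappa+\pi/2,\qquad b=\sup U_\kappa-\pi/2.$$
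A straight line advances in an interval of directions of length $\pi$. Our aim is therefore to show that $b$ hardly exceeds $a$.

We call an $\ell$-arm ending at time $t$ a *$(\psi,\varepsilon,\ell)$-needle* if
$$|A(u,t)-\psi|\le3\varepsilon\quad\text{whenever}\quad|\gamma(t)-\gamma(u)|\ge\varepsilon\ell.$$

**Lemma 5.** *Let $\psi\in\{a,b\}$ and $0<\varepsilon\le1/100$. For all sufficiently large $\ell$, with probability at least $p_0\varepsilon^3/2$ some $(\psi,\varepsilon,\ell)$-needle ends in $B(0,\varepsilon\ell)$.*

*Proof.* Consider $\psi=b$. Choose $\phi\in U_\kappa$ with $\phi>\sup U_\kappa-\varepsilon$. Then $\phi'=\phi+2\varepsilon$ is blocked. Put $w=\varepsilon\ell\sin\varepsilon$. By Lemma 3 and (4), for large $\ell$ the following two events hold together with probability at least $p_0\varepsilon^3/2$:

- $B(0,\varepsilon\ell)$ contains a $(\phi,\varepsilon,\ell)$-tip $z=\gamma(t)$;
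- $B(0,2\ell)$ contains no $(\phi',w)$-advance.

Along the arm of this tip,
$$-\pi/2-3\varepsilon\le A(u,t)-\phi'\le\pi/2-\varepsilon.\tag{5}$$
If $\langle z-\gamma(u),e^{i\phi'}\rangle\ge w$ for some $u$, then (A) gives a $(\phi'+2\pi m,w)$-advance ending at $z$. Inequality (5) forces $m=0$, which is excluded.

Consequently, $\cos(A(u,t)-\phi')<\sin\varepsilon$ whenever $|z-\gamma(u)|\ge\varepsilon\ell$. For these $u$, (5) improves to
$$-\pi/2-3\varepsilon\le A(u,t)-\phi'<-\pi/2+\varepsilon.$$
Since $\phi'-\pi/2\in(b+\varepsilon,b+2\varepsilon]$, we obtain $|A(u,t)-b|\le3\varepsilon$.

For $\psi=a$, take $\phi\in U_\kappa$ with $\phi<\inf U_\kappa+\varepsilon$, set $\phi'=\phi-2\varepsilon$, and reverse the signs of all angle differences. ∎

Thin needles are therefore only polynomially unlikely in $\varepsilon$. If $b$ were substantially larger than $a$, rotated needles of type $a$ would make those of type $b$ exponentially unlikely.

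**Proposition 2.** *We have $b-a\le10\kappa$.*

*Proof.* Suppose $b-a>10\kappa$. We construct two crossing needles and show that their secant angles are incompatible.

**Part I.** Choose $\omega\in\{\kappa,6\kappa\}$ such that $\beta_1=b-a-\omega$ has distance more than $2\kappa$ from $\pi\mathbb Z$. This is possible because $4\kappa<5\kappa<\pi-4\kappa$. Note that $\beta_1>4\kappa$.

Rotating the forest by $\beta_1$ preserves its law. It maps $(0,\kappa)$-curves to $(\beta_1,\kappa)$-curves and adds $\beta_1$ to their secant angles. Thus Lemma 5 also holds for $(\beta_1,\kappa)$-curves with $\psi=a+\beta_1=b-\omega$. From now on, we take $e^{ib}$ as the positive real direction and subtract $b$ from all secant angles.

For an integer $n$, put
$$\varepsilon_1=\frac{\sin\omega}{100},\qquad\varepsilon_2=\frac{\varepsilon_1}{20n},\qquad h=\varepsilon_1\ell,$$
and consider the following events.

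- $E$: some $(0,\kappa)$-curve is a $(0,\varepsilon_2,20n\ell)$-needle ending in $B(0,h)$.
- $E_j$, for $1\le j\le n$: some $(\beta_1,\kappa)$-curve is a $(-\omega,\varepsilon_1,\ell)$-needle ending within $h$ of $-10j\ell+\frac\ell2e^{-i\omega}$.

For $\ell\ge1$, the event $E_j$ depends only on the obstacles in $B(-10j\ell,3\ell)$. The $E_j$ are therefore independent. Fix $n$ so large that
$$(1-p_0\varepsilon_1^3/2)^n<p_0\varepsilon_2^3/2.$$
Then take $\ell$ large enough for both applications of Lemma 5. The probability that no $E_j$ occurs is smaller than $\mathbb P(E)$. Hence some forest belongs to both $E$ and an $E_j$. Let $Q$ and $P$ be the respective needles, with final times $t_1$ and $s_1$.

**Part II.** The needle $Q$ lies in the strip $|\operatorname{Im}x|\le4h$. It starts at real part at most $-19n\ell$ and ends at real part at least $-h$. The needle $P$ lies in $-12n\ell\le\operatorname{Re}x\le-8\ell$. It starts at imaginary part at least $46h$ and ends at imaginary part at most $-49h$. Thus $P$ and $Q$ intersect.

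Let $Q(t_0)=P(s_0)$ be the last point of $Q$ on $P$. It is farther than $h$ from both end points, so
$$|A_Q(t_0,t_1)|<\pi/2,\qquad-\pi<A_P(s_0,s_1)<0.\tag{6}$$

On $[s_0,s_1]\times[t_0,t_1]$, the difference $Q(t)-P(s)$ vanishes only at the corner $(s_0,t_0)$. Away from this corner, it has a continuous argument $\Theta(s,t)$, normalized by $\Theta(s_0,t)=A_Q(t_0,t)$. We follow $\Theta$ around the boundary.

On the side $t=t_1$, the difference has positive real part, so (6) gives $|\Theta|<\pi/2$. On the side $s=s_1$, it has positive imaginary part, so $0<\Theta<\pi$. Now $\Theta(s_1,t_0)$ and $A_P(s_0,s_1)+\pi$ agree modulo $2\pi$, and both lie in $(0,\pi)$. They are equal, and continuity yields
$$\Theta(s,t_0)=A_P(s_0,s)+\pi,\qquad s_0<s\le s_1.\tag{7}$$

**Part III.** Let $\theta_P=A_P(s_0,s_0)$ and $\theta_Q=A_Q(t_0,t_0)$. Both curves see the same value of $\alpha$ at their common point. Hence $|\theta_P-\theta_Q-\beta_1|\le2\kappa$, so $\theta_P-\theta_Q$ is positive and not a multiple of $\pi$.

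Consider the segment $(s,t)=(s_0+\eta q,\,t_0+\eta(1-q))$, $0\le q\le1$. As $\eta\downarrow0$,
$$\frac{Q(t)-P(s)}{\eta}\longrightarrow(1-q)e^{i\theta_Q}-qe^{i\theta_P}$$
uniformly in $q$. The limit is a straight segment avoiding zero, so its argument changes by less than $\pi$ in modulus. By (7), however, the change of $\Theta$ tends to $\theta_P+\pi-\theta_Q>\pi$. This is a contradiction. ∎

### D. Straightness

We can now prove the main result.

**Theorem 1.** *Assume (P) or (D), and let $k>0$. There is a deterministic angle $\delta$ with the following property. For every $\varepsilon>0$, there are $\kappa,C>0$ such that, for all $L,w\ge1$, the following holds with probability at least $1-CL^2e^{-w/C}$:*

*For every $\beta_0$, every $(\beta_0,\kappa)$-curve in $B(0,L)$ with chord length at least $w$ has chord direction within $\varepsilon$ of $\beta_0+\delta$ modulo $2\pi$.*

*In case (P) with equally likely signs, $\delta=0$.*

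*Proof.* The sets $U_\kappa$ decrease as $\kappa\downarrow0$. If one of them is empty, put $\delta=0$. Otherwise, their closed convex hulls are nested compact intervals, of length at most $\pi+10\kappa$ by Proposition 2. Let $\delta$ be the midpoint of their intersection.

Let $\varepsilon<\pi/4$ and $\phi_\pm=\delta\pm(\pi/2+\varepsilon)$. For small $\kappa\le\varepsilon$, we have $U_\kappa\subset(\phi_-,\phi_+)$. This interval is disjoint from both classes $\phi_\pm+2\pi\mathbb Z$. By Lemma 4 and a finite union bound, both classes are blocked.

By (A), outside an event of probability $CL^2e^{-w/C}$, every chord $z$ of a $(0,\kappa)$-curve in $B(0,L)$ satisfies
$$\langle z,e^{i\phi_\pm}\rangle<w\sin\varepsilon.$$
Suppose $|z|\ge w$, and write $z=|z|e^{i(\delta+\psi)}$ with $|\psi|\le\pi$. Then $\sin(|\psi|-\varepsilon)<\sin\varepsilon$, which implies $|\psi|<2\varepsilon$.

By rotation invariance, the same bound holds for each course in a finite grid of spacing at most $\kappa$ on the circle. Every $(\beta_0,\kappa/2)$-curve is covered by one of these courses. Renaming $\varepsilon$ and $\kappa$ proves the claim.

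Finally, for equally likely signs, reflecting the forest and reversing all signs preserves its law and changes $A$ to $-A$. Hence $U_\kappa=-U_\kappa$ and $\delta=0$. ∎

*Remark 1.* The proof does not use the formula for $\alpha$. The straightness statement holds, with $\Omega=\mathbb C$, for every continuous random function $\alpha:\mathbb C\to\mathbb R$ with finite range of dependence whose law is invariant under translations and rotations. No moment bound or correlation inequality is required.

### E. Flight through the Infinite Forest

For point obstacles, straightness also yields a rate of progress.

**Lemma 6.** *In case (P), there are deterministic $v,\kappa_0>0$ with the following property. Almost surely, for all sufficiently large $T$, every $(\beta_0,\kappa_0)$-curve of duration $T$ starting in $B(0,T)$ has chord length at least $vT$.*

*Proof.* Take $\kappa_0\le1/10$ from Theorem 1 with $\varepsilon=\pi/3$. Let $\ell\ge2$ and $T_\ell=C\ell^2$. Call the unit cell centered at $z\in\mathbb Z^2$ *good* if every $(\beta_0,\kappa_0)$-curve starting in it has two properties:

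- if defined for time $T_\ell$, it reaches distance $\ell$ from its start by that time;
- on first reaching this distance, its chord direction is within $\pi/3$ of $\beta_0+\delta$.

Theorem 1, Lemma 2(c) and a Poisson tail bound show that, for a suitable constant in $T_\ell$, a cell is bad with probability $q\le Ce^{-\ell/C}$. Put $W_z=C_1(1+N_z)$ for bad cells and $W_z=0$ otherwise. By the Cauchy–Schwarz inequality,
$$\int_0^\infty\mathbb P(W_z>u)^{1/2}\,du\le Cq^{1/4}.$$

For some integer $m=O(\ell)$, the weights are i.i.d. on each coset of $m\mathbb Z^2$. A connected set of $n$ cells meets a connected set of at most $n$ blocks of side $m$. Apply (R4) to each coset. Almost surely, for large $n$, every connected set of at most $n$ cells containing the origin has weight at most $C\ell^2e^{-\ell/C}n$.

The cells meeting our curve, or the segment from $0$ to its start, form such a set with $n\le CT$. We fix $\ell$ so large that their total weight is eventually at most $T/(8T_\ell)$.

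Now divide the curve into steps. From a good cell, follow it until it reaches distance $\ell$. From a bad cell, follow it for unit time. By Lemma 2(c), the latter steps take total time $T_b\le T/(8T_\ell)$. Each step of the former kind lasts at most $T_\ell$ and advances at least $\ell/2\ge1$ in direction $\beta_0+\delta$. Allowing for one incomplete step, the total advance is at least
$$\frac{T-T_b-T_\ell}{T_\ell}-T_b-T_\ell\ \ge\ \frac{T}{2T_\ell}$$
for large $T$. Take $v=1/(2T_\ell)$. ∎

**Theorem 2.** *Assume (P) or (D), let $k>0$ and $g=0$, and fix an initial position and heading. Almost surely on the event $x(0)\in\Omega_\infty$, the robot never collides, $|x(t)|\to\infty$, and*
$$\lim_{t\to\infty}\frac{x(t)}{|x(t)|}=e^{i(\theta(0)-\alpha(x(0))+\delta)}.$$
*In case (P), additionally $\liminf_{t\to\infty}|x(t)|/t\ge v>0$.*

*Proof.* By invariance under rigid motions and Fubini's theorem, a fixed initial state almost surely avoids the null set of Proposition 1. The solution is then global and unbounded; in case (P), unboundedness follows from Lemma 2(c).

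Assume $x(0)=0$ and fix $\varepsilon<\pi/4$. By the Borel–Cantelli lemma, the conclusion of Theorem 1 holds with $w=\sqrt L$ for all large integers $L$. Let $u\le t$ maximize $|x(u)|$, and put $L=\lceil|x(u)|\rceil$. For large $t$, the point $x(u)$ lies in the cone of half-angle $\varepsilon$ around $\beta+\delta$. The vector $x(t)-x(u)$ either lies in this cone or is shorter than $\sqrt L$. Hence $|x(t)|\ge L-1-\sqrt L$, which tends to infinity, and $x(t)$ lies in the cone as well.

Letting $\varepsilon\downarrow0$ along a sequence gives the direction. The rate follows from Lemma 6. ∎

In case (D), the robot thus keeps a distance greater than $r$ from every obstacle point forever, at every density at which this is possible on an unbounded path. Its final direction depends on the realization of the forest only through the first sensor reading.

## V. Motion towards a Goal

We now take $g(x)=L^{-1}G(x/L)$, where $G$ is bounded and Lipschitz. Without obstacles, the rescaled motion solves
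$$\dot y=e^{i\psi},\qquad\dot\psi=\langle G(y),i\dot y\rangle.\tag{8}$$
The next theorem shows that the forest does not change this equation.

**Theorem 3.** *Assume (P), or assume (D) with constant $G$. Let $S,\eta>0$. With probability tending to one as $L\to\infty$, the following holds for every initial state with $x(0)\in\Omega_\infty\cap B(0,L)$ outside the null set of Proposition 1.*

*The robot never collides. For some time $T$, the path $x|_{[0,T]}/L$ is, after a monotone reparametrization, uniformly within $\eta$ of the solution $y|_{[0,S]}$ of (8) with*
$$y(0)=x(0)/L,\qquad\psi(0)=\beta(0)+\delta.$$
*In case (P), $T\le SL/v$.*

*Proof.* Fix a small $\varepsilon$, and take $\kappa$ from Theorem 1. Let $h=S/n$ with $n$ large. Put $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which the robot is at distance $hL$ from $x(t_j)$. We first show that, for $j<n$, these steps are completed and the course varies by at most $\kappa$ on each.

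*Case (D):* The solution is unbounded, so all steps are completed. Since $G$ is constant, the course varies by at most $|G|h$ on a step.

*Case (P):* Choose $h$ with $\|G\|_\infty h/v\le\min(\kappa,\kappa_0)$. Cover $B(0,(S+1)L)$ by discs of radius $hL/v$, whose number does not depend on $L$. By Lemma 6 and stationarity, with probability tending to one every trajectory piece of duration $hL/v$ starting there has chord length at least $hL$. Hence each step lasts at most $hL/v$.

In both cases, apply Theorem 1 in $B(0,(S+1)L)$ with $w=hL$. With $Y_j=x(t_j)/L$ and $\psi_j=\beta(t_j)+\delta$, it gives, together with (3),
$$Y_{j+1}-Y_j=he^{i\psi_j}+O(h\varepsilon),$$
$$\psi_{j+1}-\psi_j=\langle G(Y_j),i(Y_{j+1}-Y_j)\rangle+O(h^2).$$
The last error is zero in case (D) and at most $\operatorname{Lip}(G)h^2/v$ in case (P).

This is a perturbed Euler scheme for (8). The discrete Gronwall inequality gives $|Y_j-y(jh)|\le C(\varepsilon+h)$ for $j\le n$, with $C$ independent of $\varepsilon$ and $h$. During a step, both rescaled paths stay within $h$ of their positions at its start. Choosing $\varepsilon$ and then $h$ small proves the claim with $T=t_n$. ∎

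In particular, the robot can approach a distant goal without knowing the density or the angle $\delta$.

**Corollary 1.** *Assume (P) or (D). Let the robot start at $0$ with a uniformly random heading, independent of the forest. Let the goal be $x_g=L$, and let $g\equiv K/L$ with $K>0$. Conditionally on $0\in\Omega_\infty$, the probability of passing within $4L/K$ of the goal without collision tends to one as $L\to\infty$. In case (P), the probability of doing so by time $2L/v$ has lower limit at least $1-e^{-K/2}$.*

*Proof.* By translation invariance and Fubini's theorem, the initial state almost surely avoids the exceptional null set. Given the forest, $\psi_0=\psi(0)$ is uniform on $(-\pi,\pi)$.

Equation (8) gives $\dot\psi=-K\sin\psi$. Therefore $|\operatorname{Im}y|=|\psi_0-\psi|/K\le\pi/K$, and
$$t-\operatorname{Re}y(t)\le\frac1K\int_0^{|\psi_0|}\tan\frac\psi2\,d\psi=-\frac2K\log\cos\frac{\psi_0}2.$$
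Thus $y$ reaches the line $\operatorname{Re}y=1$. It does so by time $2$ except for a fraction at most $\frac2\pi\arcsin e^{-K/2}\le e^{-K/2}$ of the headings. Apply Theorem 3 with $\eta=(4-\pi)/K$, first with arbitrarily large $S$ and then with $S=2$. ∎

## VI. Conclusion

We showed that superposed circular fields produce safe, directed motion of a constant-speed robot in planar Poisson forests. No restriction on the gain is needed. For discs, the only restriction on the density is the one that applies to every planner. On large scales, the influence of the forest on the path reduces to a single deterministic angle.

The analysis has three limitations. First, the positive rate of progress is proved only for point obstacles; near a disc, exceptional trajectories can circle for arbitrarily long. Second, Corollary 1 gives an approach to within a prescribed fraction of the goal distance, not convergence to the goal. Third, speed changes, as in the attractive controller of [6], and bounds on the turning rate are not covered.

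## Appendix

### A. Results from Percolation Theory

**(R1)** [17], [18]. For $\lambda<\lambda_c(r)$, the probability that a given unit disc meets a cluster of diameter at least $\ell$ decays exponentially in $\ell$, and $\Omega$ almost surely has a unique unbounded component. For $\lambda\ge\lambda_c(r)$, it almost surely has none.

**(R2)** [19]. For every $m$, there is a $q<1$ with the following property. Suppose each site of $\mathbb Z^2$ is open with probability at least $q$, and sets of sites at distance at least $m$ are independent. Then the open sites stochastically dominate independent site percolation of density $0.99$.

**(R3)** [20]. In independent site percolation of density $0.99$, there is almost surely a function $F:\mathbb Z\to\{1,2,\dots\}$ such that every site $(j,F(j))$ is open and $|F(j+1)-F(j)|\le1$. It can be chosen with $\mathbb P(F(j)>n)\le C2^{-n}$ for all $j,n$.

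**(R4)** [21]. Let $W_z\ge0$, $z\in\mathbb Z^2$, be i.i.d. Let $H_n$ be the largest total weight of a connected set of $n$ sites containing the origin. Almost surely,
$$\limsup_{n\to\infty}\frac{H_n}{n}\le C\int_0^\infty\mathbb P(W_0>u)^{1/2}\,du,$$
where $C$ is an absolute constant.

### B. Proof of Lemma 2(c)

Put
$$m(y)=1+\sum_{p\in\Pi\cap B(z,5)}\frac1{|y-p|},\qquad\rho(y)=\frac1{100(1+k)\,m(y)}.$$
Since $|\nabla m|\le m^2$, the function $1/m$ is $1$-Lipschitz. For $y\in B(z,3)\setminus\Pi$, we therefore have $m\le2m(y)$ and $|\nabla\alpha|\le2km(y)$ on $B(y,5\rho(y))$. By part (b), the curve spends time at most $8\rho(y)$ in $B(y,\rho(y))$.

If $x\in B(z,2)\setminus\Pi$ and $|y-x|\le\rho(x)/2$, then $\rho(x)/2\le\rho(y)\le2\rho(x)$. Hence
$$\int_{B(z,3)}\mathbf 1_{\{|x-y|\le\rho(y)\}}\,\rho(y)^{-2}\,dy\ge\frac\pi{16}.$$
Integrating along the curve and using Fubini's theorem bounds the time in $B(z,2)$ by
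$$\frac{16}\pi\int_{B(z,3)}\frac8{\rho(y)}\,dy\le C_1(1+N_z).\qquad∎$$

### C. Proof of Proposition 1

Both cases use a sign argument that extends the monotonicity of the auxiliary state $S$ in [6].

*Case (P):* Suppose $x(t)\to p$ in finite time. After a reflection, we may assume $\sigma_p=1$. Write $x-p=\tau e^{i\chi}$ and $\xi=\theta-\chi$. Near $p$, the function $\alpha+k\log\tau$ is Lipschitz, so
$$\dot\chi=\frac{\sin\xi}\tau,\qquad\dot\xi=-\frac{k\cos\xi+\sin\xi}\tau+O(1).$$
For small $\tau$, the quantity $\sin\xi$ strictly decreases through each of its zeros. It thus eventually has a constant sign, and $\xi$ is bounded. Since $\chi=\alpha+\beta-\xi\to+\infty$, this sign is positive.

The divergence of (3) in $(x,\beta)$ is
$$\langle\nabla\alpha,i\dot x\rangle-\langle g,\dot x\rangle=\frac{k\sin\xi}\tau+O(1).$$
Near $p$, it is bounded below wherever $\sin\xi\ge0$.

Fix a small $t_*>0$. Let $Z$ consist of the states that hit $p$ within time $t_*$ and satisfy $\sin\xi\ge0$ throughout. Split $Z$ into $n$ parts according to whether the hitting time lies in $(jt_*/n,(j+1)t_*/n]$. The flow for time $jt_*/n$ maps the $j$th part into $B(p,t_*/n)\times S^1$. By Liouville's formula, its Jacobian on this part is almost everywhere at least $e^{-Ct_*}$. Hence $\operatorname{vol}Z\le Cn\cdot n^{-2}$ for every $n$, so $Z$ is null.

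Every state that collides with $p$ is mapped into $Z$ at a rational time. The flow maps are locally bi-Lipschitz and $\Pi$ is countable, which proves (i).

*Case (D):* For constant $g$, the quantity $\beta-\langle g,ix\rangle$ is conserved. After adding the linear function $\langle g,ix\rangle$ to $\alpha$, we may assume that $\beta$ is constant.

Consider a bounded maximal solution in $\Omega_\infty$; this includes any colliding solution. By Lemma 2(b) and maximality, it has no limit point in $\Omega$. Its limit set is connected, so it approaches the outer boundary of one cluster. Almost surely, no two obstacle circles are tangent and no three meet in a point. This boundary is therefore a Jordan curve made of finitely many circular arcs, without cusps.

Parametrize it counterclockwise and periodically by arc length as $\Gamma(s)$. Smoothing the angle of the outer normal gives a smooth field $n(s)=e^{i\chi(s)}$, with $\chi$ increasing by $2\pi$ per period. It has uniformly positive inner product with the outer normal, including both normals at a corner. Write $\Gamma'=(\nu+i\mu)n$, where $\inf\mu>0$.

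The map $x=\Gamma(s)+\tau n(s)$, for small $\tau>0$, gives bi-Lipschitz coordinates on an outer collar. With $\xi=\alpha+\beta-\chi$, the dynamics become
$$(\mu+\tau\chi')\dot s=\sin\xi,\qquad\dot\tau=\cos\xi-\nu\dot s.$$
Moreover, $\partial_\tau\alpha\to-\infty$ uniformly as $\tau\to0$. Indeed, the one or two discs through a boundary point contribute smooth terms whose derivatives along $n$ tend to $-\infty$. All other terms are Lipschitz near that point.

At a zero of $\sin\xi$, we have $\dot x=\pm n$ and $\dot s=0$, so $\sin\xi$ strictly decreases. As before, $\xi$ is eventually bounded, and $\alpha\to+\infty$ forces $s\to+\infty$ and $\sin\xi>0$. Since $\dot s$ is bounded, this takes infinite time. Hence no collision occurs.

After shifting $s$ by whole periods, we eventually have $0<\xi<\pi$ and
$$\frac{d\tau}{ds}=f(s,\tau):=(\mu+\tau\chi')\cot\xi-\nu.$$
For fixed $s$ and $\beta$, the condition $0<\xi<\pi$ defines an interval of values of $\tau$ in a thin collar. On this interval, almost everywhere,
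$$\partial_\tau f=\frac{(\mu+\tau\chi')\,|\partial_\tau\alpha|+\chi'\sin\xi\cos\xi}{\sin^2\xi}>0.$$
The distance between two solutions $\tau(s)$ is thus nondecreasing. If both tend to zero, they coincide.

For each course, at most one trajectory therefore approaches each cluster. These countably many curves have zero area, and Fubini's theorem proves (ii). ∎

## References

[1] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," *Proc. IEEE ICRA*, 2012. arXiv:1202.0253.

[2] A. Loquercio et al., "Learning high-speed flight in the wild," *Science Robotics*, vol. 6, 2021.

[3] L. Singh, H. Stephanou and J. Wen, "Real-time robot motion control with circulatory fields," *Proc. IEEE ICRA*, 1996.

[4] M. Becker, T. Lilge, M. A. Müller and S. Haddadin, "Circular fields and predictive multi-agents for online global trajectory planning," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

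[5] A. Ataka, H.-K. Lam and K. Althoefer, "Magnetic-field-inspired navigation for robots in complex and unknown environments," *Front. Robot. AI*, vol. 9, 2022.

[6] M. Becker, J. Köhler, S. Haddadin and M. A. Müller, "Motion planning using reactive circular fields: A 2D analysis of collision avoidance and goal convergence," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2023.3303168. arXiv:2210.16106.

[7] V. Vasilopoulos and D. E. Koditschek, "Reactive navigation in partially known non-convex environments," *Proc. WAFR*, 2018. arXiv:1807.08432.

[8] M. Sawant, I. Polushin and A. Tayebi, "Hybrid feedback control design for non-convex obstacle avoidance," arXiv:2304.10598.

[9] L. R. Varshney, "Limit theorems and optimal policies for flock flight through Poisson forests," arXiv:2610.39378.

[10] Y. Bakhtin and L. Li, "Weakly mixing smooth planar vector field without asymptotic directions," arXiv:1808.05544.

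[11] Y. Bakhtin and L. Li, "Strongly mixing smooth planar vector field without asymptotic directions," arXiv:1903.02733.

[12] O. Blondel, M. R. Hilário and A. Teixeira, "Random walks on dynamical random environments with nonuniform mixing," *Ann. Probab.*, vol. 48, 2020.

[13] J. Allasia, "Asymptotic direction of a ballistic random walk in a two-dimensional random environment with nonuniform mixing," arXiv:2307.01603.

[14] H. Hopf, "Über die Drehung der Tangenten und Sehnen ebener Kurven," *Compositio Math.*, vol. 2, 1935.

[15] H. Abelson and A. diSessa, *Turtle Geometry*. MIT Press, 1981.

[16] J. Miller and S. Sheffield, "Imaginary geometry I: Interacting SLEs," *Probab. Theory Relat. Fields*, vol. 164, 2016.

[17] R. Meester and R. Roy, *Continuum Percolation*. Cambridge University Press, 1996.

[18] D. Ahlberg, V. Tassion and A. Teixeira, "Sharpness of the phase transition for continuum percolation in $\mathbb R^2$," *Probab. Theory Relat. Fields*, vol. 172, 2018.

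[19] T. M. Liggett, R. H. Schonmann and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[20] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd and M. Scheutzow, "Lipschitz percolation," *Electron. Commun. Probab.*, vol. 15, 2010.

[21] J. B. Martin, "Linear growth for greedy lattice animals," *Stochastic Process. Appl.*, vol. 98, 2002.
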